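\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\id}[1]{\texttt{#1}}
\newcommand{\Ctor}{\mathit{Ctor}}
\newcommand{\Split}{\mathit{Split}}
\newcommand{\Room}{\mathit{Room}}
\newcommand{\Pin}{\mathit{Pin}}
\newcommand{\Enough}{\mathit{Enough}}
\newcommand{\ctorId}{\mathit{ctorId}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\term}{\mathit{term}}
\newcommand{\cnt}{\mathit{count}}

\begin{document}

\title{Algebraic Data Types with Size Constraints:\\
An Exact Reduction and the Limits of Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
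Quantifier-free formulas over algebraic data types (ADTs) can be
translated to equisatisfiable formulas over uninterpreted functions
and linear integer arithmetic (EUF+LIA). With constraints on term
size, the known translation loses information, and the unfolding loop
that repairs it terminates on all inputs only for \emph{expanding}
ADTs. We give a translation that is exact with size constraints, for
every ADT with finitely many constructors whose arguments are again of
ADT sorts. It takes polynomial time even if the ADT is part of the
input, and produces linearly many symbols for a fixed ADT. We then
determine which ADTs admit quantifier-free Craig interpolation with
size constraints, for selectors that are underspecified as in SMT-LIB.
If formulas may contain uninterpreted functions, these are exactly the
expanding ADTs. Otherwise they are exactly the ADTs without
\emph{critical selectors,} a decidable condition. In the positive cases
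a single EUF+LIA interpolation query suffices. For a fixed ADT, the
query has polynomial size if the ADT is expanding, and at most
exponential size otherwise.
\end{abstract}

\section{Introduction}

Invariants of programs over lists and trees often relate the sizes of
data structures to each other and to integer variables. A model
checker for such programs needs a decision procedure and an
interpolation procedure for algebraic data types (ADTs) with a size
function. Hojjat and R\"ummer~\cite{HR} proposed to obtain both by
\emph{reduction} to uninterpreted functions and linear integer
arithmetic (EUF+LIA), a theory for which mature solvers exist. Their
main theorem provides every quantifier-free ADT formula \emph{without}
size constraints with an equisatisfiable EUF+LIA reduct, of linear size
when the ADT is fixed.

With size constraints their reduct is only an over-approximation,
since it ignores how many terms of a given size exist. It is therefore
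refined by repeatedly unfolding variables. This loop terminates on all
formulas precisely if the ADT is \emph{expanding}~\cite{HR}, which
excludes, for instance, every ADT containing the unary natural numbers.
Even for lists it can need exponentially many rounds.

In this paper we remove the loop, together with the restriction on the
ADT. The idea is to give each term a \emph{rank} among the terms of its
sort and size. An uninterpreted function recovers a term from its size
and rank, so that congruence closure takes care of pigeonhole
arguments, while a small Presburger formula bounds the rank.

Interpolation is more delicate. Counting can force a local term of one
formula to equal a local term of the other, although no expression over
the shared variables denotes either of them. We identify the
\emph{critical} function symbols, which can observe such hidden
equalities, and prove that they are the only obstacle to
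quantifier-free interpolation.

Our contributions, all for quantifier-free formulas with size
constraints, are
(i)~an exact reduction to EUF+LIA for every ADT
(Theorem~\ref{thm:correct}), which is polynomial in the formula and the
ADT together, and linear for a fixed ADT (Theorem~\ref{thm:size});
(ii)~a complete interpolation procedure, by reduction, for pairs of
formulas that share no critical symbol (Theorem~\ref{thm:interpol});
(iii)~an effective characterisation of the ADTs that admit
quantifier-free interpolation, with and without uninterpreted
functions (Theorem~\ref{thm:char}).

\subsection{Related Work}

\paragraph{ADT Solving}
Most solvers treat ADTs by extending congruence
closure~\cite{Oppen,BST}. Apart from~\cite{HR}, an eager translation was
given by Shah, Mora and Seshia~\cite{SMS}, for formulas without size
constraints. Our treatment of constructors, selectors and testers, and
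the bottom-up construction of terms from an EUF+LIA model, are adapted
from~\cite{HR}.

\paragraph{ADTs with Size Constraints}
Decidability for term algebras with a size function is well known.
Korovin and Voronkov~\cite{KV} prove membership in NP for every fixed
one-sorted signature, and Zhang, Sipma and Manna~\cite{ZSM} give
procedures for the quantifier-free and the first-order theory. The idea
of expressing ``there are at least $r$ terms of size~$b$'' in
Presburger arithmetic comes from these papers. We construct such
formulas in time polynomial in a many-sorted signature, and combine
them with ranks into a deterministic reduction. To our knowledge, the
resulting NP bound with the ADT as part of the input is new. Procedures
based on unfolding~\cite{SDK,PGW} and on theory combination~\cite{CFR}
cover other recursive functions as well, under additional hypotheses on
those functions.

\paragraph{ADT Interpolation}
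Interpolation by reduction goes back to Kapur, Majumdar and
Zarba~\cite{KMZ}; see~\cite{Survey} for a recent survey. If selectors
have prescribed values on all arguments and there are no uninterpreted
functions, interpolants can be obtained by quantifier
elimination~\cite{ZSM}. This argument does not apply to the semantics
of SMT-LIB and of~\cite{HR}, where a selector is unspecified on terms
built with other constructors. For that semantics we know of no earlier
result on whether interpolants always exist in the presence of size
constraints. Bruttomesso, Ghilardi and Ranise~\cite{BGR} explain in
general why uninterpreted functions require shared terms as witnesses
of implied equalities. Our counterexamples follow the pattern of one by
Brillout et al.~\cite{BKRW} for Presburger arithmetic without division.

\section{Preliminaries}
\label{sec:prelims}

As in~\cite{HR}, an ADT~$\Sigma$ consists of finitely many sorts and
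finitely many constructors
$f : \sigma_1 \times \cdots \times \sigma_n \to \sigma$ between these
sorts. We write $f : \sigma$ if the result sort of $f$ is $\sigma$. The
set~$\T_\sigma$ of ground constructor terms of sort~$\sigma$ is assumed
to be non-empty. The \emph{size}~$|t|$ of such a term counts its
constructor occurrences. For $b \in \Z$ let
\[
  c_\sigma(b) = |\{ t \in \T_\sigma \mid |t| = b \}| .
\]
A sort~$\sigma$ is \emph{expanding}~\cite{HR} if for every $N$ only
finitely many $b$ satisfy $0 < c_\sigma(b) < N$. An ADT is expanding if
all its sorts are.

A \emph{context from $\sigma$ to $\tau$} is a constructor
term~$K[\bullet]$ of sort~$\sigma$ with a single hole, of sort~$\tau$.
The hole has size~$0$, and $K = \bullet$ is allowed. If such a context
exists, then $\tau$ is \emph{reachable} from $\sigma$. Since
$t \mapsto K[t]$ is injective,
\begin{equation}
  \label{eq:context}
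  c_\sigma(b + |K|) \geq c_\tau(b).
\end{equation}

\paragraph{Syntax}
Formulas are quantifier-free unless stated otherwise. They are built
from equality~$\approx$, variables of the ADT sorts and of sort~$\Z$,
and the following symbols:
\begin{itemize}
\item linear arithmetic, with binary numerals and integer division by
  positive constants;
\item the \emph{ADT operations:} constructors~$f$, selectors~$f^j$, the
  size function~$|\cdot|$, and a function~$\ctorId$ that returns the
  number~$\Id_f$ identifying the head symbol~$f$ of a term;
\item uninterpreted functions over the ADT sorts and $\Z$.
\end{itemize}
The tester~$\mathit{is}_f(t)$ abbreviates $\ctorId(t) \approx \Id_f$.
Conversely, $\ctorId$ can be replaced by case distinctions on testers.

A formula is \emph{flat} if it is the conjunction of a formula that
uses only variables, equality and arithmetic, and of
\emph{definitions} $y \approx h(\bar x)$. Here $y, \bar x$ are
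variables, and $h$ is an ADT operation or an uninterpreted function.
Naming all subterms by fresh variables makes a formula flat, at linear
cost.

\paragraph{Semantics}
An \emph{ADT structure} interprets $\sigma$ as $\T_\sigma$, gives
constructors, $|\cdot|$ and $\ctorId$ their intended meaning, and
satisfies $f^j(f(t_1, \ldots, t_n)) = t_j$. An application of $f^j$ to
a term with head other than $f$ is called \emph{free,} and so is every
application of an uninterpreted function. Each structure may choose the
values of free applications arbitrarily.

We also read formulas \emph{over EUF+LIA.} The ADT sorts are then
arbitrary disjoint non-empty sets, and only arithmetic and equality are
interpreted. Satisfiability over EUF+LIA is in NP, and does not change
if all sorts are replaced by $\Z$.

\section{A Verification Example}
\label{sec:example}

Consider the following data types, the first three of which are taken
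from~\cite{HR}:
{\small
\begin{verbatim}
Colour { red; green; blue; }
CList  { nil; cons(Colour head, CList tail); }
Nat    { one; succ(Nat pred); }
Expr   { num(Nat val); neg(Expr arg); }
\end{verbatim}}
Suppose that a program twice converts an integer~$n$ to a unary number,
and each time looks up the result in a table~$h$. A path on which the
lookups return $0$ and $1$ is described by $A \wedge B$, where
$u, v : \id{Nat}$ and
\[
  A = \big(|u| \approx n \wedge h(u) \approx 0\big), \quad
  B = \big(|v| \approx n \wedge h(v) \approx 1\big).
\]
The path is infeasible, because equal size implies $u = v$. No finite
unfolding of $u$ and $v$ reveals this. Our reduct states that both terms
have rank~$1$, and that $u \approx \term(|u|, \rank(u))$ and
$v \approx \term(|v|, \rank(v))$. It is refuted by congruence.

A model checker would next ask for an interpolant, which here has to
say that $h$ maps the number of size~$n$ to $0$. We will see that no
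quantifier-free formula in $n$ and $h$ does so. The problem also arises
without uninterpreted functions, since the unspecified value
$\id{arg}(\id{num}(u))$ can play the role of $h(u)$.

The sort \id{CList} is expanding, and interpolants over it will turn
out to exist always. Unfolding is nevertheless costly. The formula
$|x| \approx 2^{k+1} + 1$ describes lists of length~$2^k$, and the
satisfiability test of \cite[Lemma~2]{HR} succeeds only after a variable
has been unfolded for each suffix of such a list. The number of symbols
in our reduct of this formula does not depend on $k$.

\begin{table*}[t]
\fbox{\begin{minipage}{0.98\linewidth}
For a term $s = f(t_1, \ldots, t_n)$ that starts with a constructor:
\[
  \Ctor(s) ~=~ \ctorId(s) \approx \Id_f ~\wedge~
  \bigwedge_{j=1}^n f^j(s) \approx t_j ~\wedge~
  |s| \approx 1 + \sum_{j=1}^n |t_j|
\]
For any term $t$ of an ADT sort~$\sigma$, writing $n_f$ for the arity of $f$:
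\begin{align*}
  \Split(t) ~&=~ \bigvee_{f : \sigma} \Big(
    t \approx f(f^1(t), \ldots, f^{n_f}(t)) ~\wedge~
    \ctorId(t) \approx \Id_f ~\wedge~
    |t| \approx 1 + \sum_{j=1}^{n_f} |f^j(t)| \Big)
  \\
  \Room_N(t) ~&=~ \rank_\sigma(t) \geq 1 ~\wedge~
    \term_\sigma(|t|, \rank_\sigma(t)) \approx t ~\wedge~
    \Enough_{\sigma,N}(|t|, \rank_\sigma(t))
\end{align*}
For interpolation only, and for $t$ of an expanding sort~$\sigma$:
\[
  \Pin_N(t) ~=~ \bigwedge_{b \,:\, 0 < c_\sigma(b) < N} \Big(
    |t| \approx b ~\to \bigvee_{g \in \T_\sigma,\ |g| = b} t \approx g \Big)
\]
\end{minipage}}
\smallskip
\caption{Constraints added by the reductions}
\label{tab:reduction}
\end{table*}

\section{Solving Size Constraints by Reduction}

\subsection{Definition of the Reduction}

For each ADT sort~$\sigma$ we introduce new functions
$\rank_\sigma : \sigma \to \Z$ and
$\term_\sigma : \Z \times \Z \to \sigma$. For $N \geq 1$ we also use an
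existential Presburger formula~$\Enough_{\sigma,N}$ such that, for all
$b \in \Z$ and $r \geq 1$,
\begin{equation}
  \label{eq:enough}
  \Enough_{\sigma,N}(b, r) \iff c_\sigma(b) \geq \min(r, N).
\end{equation}
This formula is constructed in Section~\ref{sec:size}. It will only
occur positively, so its quantifiers can be replaced by fresh
\emph{witness variables} at each occurrence.

Let $\phi$ be flat, and let $X$ be the set of its variables of ADT
sorts. For a set~$O$ of terms, let $O^+$ consist of the terms in $O$
and all well-sorted terms~$f^j(t)$ with $t \in O$. Choose any
$N \geq \max(1, |X^+|)$. With the abbreviations of
Table~\ref{tab:reduction}, let $\phi^c$ be the conjunction of $\phi$
and of $\Ctor(f(\bar x))$ for all definitions $y \approx f(\bar x)$ in
$\phi$ in which $f$ is a constructor. The \emph{reduct} of $\phi$ is
\[
  \tilde\phi ~=~ \phi^c \wedge \bigwedge_{x \in X} \Split(x)
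  \wedge \bigwedge_{t \in X^+} \Room_N(t).
\]

\subsection{Correctness of the Reduction}

\begin{theorem}
  \label{thm:correct}
  For every ADT, a flat formula~$\phi$ with size constraints is
  satisfiable in an ADT structure if and only if $\tilde\phi$ is
  satisfiable over EUF+LIA.
\end{theorem}

The proof uses two lemmas, which are needed again for interpolation.
Fix an EUF+LIA structure~$M$ with a variable assignment, and write
$[t]$ for the value of a term~$t$. The size of an element~$v$ is the
value of $|v|$ in $M$. If $v$ satisfies $\Split$, then it has a unique
\emph{head}~$f$, determined by $\ctorId$, and
\emph{children}~$f^1(v), \ldots, f^{n_f}(v)$. Applying $f$ to the
children gives back $v$, so $v$ is determined by its head and children.

\begin{definition}
  A \emph{diagram} is a finite set~$V$ of elements of ADT sorts in $M$,
  called nodes, some of which are marked as \emph{inner.} Every inner
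  node has to satisfy $\Split$ and have its children in $V$. The
  \emph{class}~$(\sigma, b)$ consists of the nodes of sort~$\sigma$ and
  size~$b$. A set of nodes \emph{fits} if every class~$(\sigma, b)$
  contains at most $c_\sigma(b)$ of them. A \emph{realisation} of $V$
  is an injective map~$\gamma$ from $V$ to constructor terms that
  preserves sort and size, and satisfies
  \begin{equation}
    \label{eq:real}
    \gamma(v) = f(\gamma(v_1), \ldots, \gamma(v_n))
  \end{equation}
  for each inner node~$v$ with head~$f$ and children~$v_1, \ldots, v_n$.
\end{definition}

In a diagram that fits, all sizes are positive, so children are smaller
than their parents. We extend realisations to integers by the identity.

\begin{lemma}
  \label{lem:real}
  1)~If $M$ satisfies $\Room_N(t)$ for all $t$ in a set of at most $N$
  terms, then the set of their values fits.
  2)~Every diagram that fits has a realisation.
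\end{lemma}

\begin{IEEEproof}
  1)~Suppose that the class~$(\sigma, b)$ contains $k \geq 1$ of the
  values. Each of them satisfies $v = \term_\sigma(b, \rank_\sigma(v))$,
  so their ranks are distinct positive integers. One rank is at least
  $k$, and \eqref{eq:enough} gives $c_\sigma(b) \geq \min(k, N) = k$.

  2)~We process the classes by increasing size. On the inner nodes of
  $(\sigma, b)$, equation~\eqref{eq:real} prescribes terms of
  sort~$\sigma$ and size~$b$. Distinct inner nodes differ in their head
  or in a child, and $\gamma$ is injective on smaller nodes, so the
  prescribed terms are distinct. The class has at most $c_\sigma(b)$
  nodes, hence the remaining ones can be given distinct unused terms of
  sort~$\sigma$ and size~$b$.
\end{IEEEproof}

\begin{lemma}
  \label{lem:transfer}
  Suppose that $M$ satisfies $\phi^c$, and that $\gamma$ realises a
  diagram in which the values of all ADT variables of $\phi$ are inner
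  nodes. Let $\beta(x) = \gamma([x])$. For each definition
  $y \approx h(\bar x)$ of $\phi$ such that the application
  $h(\beta(\bar x))$ is free, call $h(\beta(\bar x)) = \beta(y)$ a
  \emph{demand} of $\phi$. Then no two demands of $\phi$ conflict, and
  $\beta$ satisfies $\phi$ in every ADT structure that meets them.
\end{lemma}

\begin{IEEEproof}
  Two demands for the same application have equal arguments in $M$, by
  injectivity of $\gamma$. They therefore have equal results in $M$,
  and under $\beta$.

  Equations between variables and arithmetic atoms keep their truth
  values. Definitions with $|\cdot|$ or $\ctorId$ hold because $\gamma$
  preserves sizes, and the heads of inner nodes. For a constructor
  definition $y \approx f(\bar x)$, the formula $\Ctor(f(\bar x))$ says
  that $[y]$ has head~$f$ and children~$[\bar x]$, so \eqref{eq:real}
  applies. A definition $y \approx f^j(x)$ follows from
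  \eqref{eq:real} if $[x]$ has head~$f$. All other definitions are
  covered by demands.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:correct}]
  ``$\Longrightarrow$''
  For all $\sigma$ and $b$, number the terms of sort~$\sigma$ and
  size~$b$ by $1, \ldots, c_\sigma(b)$. Let $\rank_\sigma$ return this
  number, and let $\term_\sigma(b, r)$ be the term with number~$r$ if
  there is one. With suitable witnesses, all formulas of
  Table~\ref{tab:reduction} are then true in every ADT structure. Hence
  each ADT model of $\phi$ extends to a model of $\tilde\phi$.

  ``$\Longleftarrow$''
  In a model of $\tilde\phi$, the values of $X^+$ form a diagram whose
  inner nodes are the values of $X$. It has a realisation by
  Lemma~\ref{lem:real}, and Lemma~\ref{lem:transfer} yields an ADT model
  of $\phi$.
\end{IEEEproof}

\subsection{Size of the Reduct}
\label{sec:size}

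\begin{theorem}
  \label{thm:size}
  A reduct~$\tilde\phi$ can be computed in time polynomial in
  $|\Sigma| + |\phi|$. For fixed $\Sigma$, one can compute in polynomial
  time a reduct with $O(|\phi|)$ symbols, counting each variable and
  numeral as one symbol. The numerals introduced in this case have
  $O(\log |\phi|)$ bits.
\end{theorem}

Since Boolean structure already gives NP-hardness, we obtain:

\begin{corollary}
  Satisfiability of quantifier-free ADT formulas with size constraints
  and uninterpreted functions is NP-complete, also when the ADT is part
  of the input.
\end{corollary}

For the first part of the theorem we cannot tabulate $c_\sigma$, since
even the smallest term of a sort can be exponentially large in
$|\Sigma|$. We show instead that $c_\sigma(b) \geq r$ has a certificate
with $O(r)$ steps, whatever the value of $b$.

\begin{lemma}
  \label{lem:enough}
  An existential Presburger formula satisfying \eqref{eq:enough} can be
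  computed in time polynomial in $|\Sigma| + N$.
\end{lemma}

\begin{IEEEproof}
  A \emph{claim} is a triple~$(\sigma, b, r)$ with $1 \leq r \leq N$. It
  is true if $c_\sigma(b) \geq r$. The \emph{shape} of a term
  $f(t_1, \ldots, t_n)$ is the tuple $(f, |t_1|, \ldots, |t_n|)$. We
  derive claims by two rules.
  \begin{itemize}
  \item[(a)] Derive $(\sigma, b, 1)$ if $\T_\sigma$ has a term of
    size~$b$.
  \item[(b)] Choose $\tau$ and $b'$ such that some context from $\sigma$
    to $\tau$ has size~$b - b'$. Choose $m \leq N$ distinct tuples
    $(f_i, b_{i1}, \ldots, b_{in_i})$ with
    $f_i : \sigma_{i1} \times \cdots \times \sigma_{in_i} \to \tau$ and
    $1 + \sum_j b_{ij} = b'$. From premises
    $(\sigma_{ij}, b_{ij}, r_{ij})$ with
    $\sum_{i} \prod_{j} r_{ij} \geq r$, derive $(\sigma, b, r)$.
  \end{itemize}

  \emph{Derivable claims are true.} If the premises of (b) are true,
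  then at least $\prod_j r_{ij}$ terms have the $i$th tuple as their
  shape. So $c_\tau(b') \geq r$, and \eqref{eq:context} applies.

  \emph{True claims have short derivations.} For $r = 1$, rule~(a)
  suffices. For $r \geq 2$ we show by induction on $r$ that at most
  $2r - 3$ applications of (b) are needed. Consider the pairs
  $(\tau, b')$ with $c_\tau(b') \geq r$ for which some context from
  $\sigma$ to $\tau$ has size~$b - b'$. The pair $(\sigma, b)$ is one of
  them; choose one with minimal $b'$. Take $r$ distinct terms of
  sort~$\tau$ and size~$b'$. Let them have $m$ different shapes, the
  $i$th of which occurs $q_i$ times. Then
  \[
    \prod_j c_{\sigma_{ij}}(b_{ij}) \geq q_i
    \qquad\text{and}\qquad
    1 \leq c_{\sigma_{ij}}(b_{ij}) < r .
  \]
  The last inequality holds by minimality of $b'$: the context can be
  extended by a term of shape~$i$ with a hole in place of its $j$th
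  argument, and $b_{ij} < b'$.

  For each $i$, start with all $r_{ij} = 1$. While
  $\prod_j r_{ij} < q_i$, increment some $r_{ij}$ that is still below
  $c_{\sigma_{ij}}(b_{ij})$. Every increment increases the product, so
  in the end $\sum_j (r_{ij} - 1) \leq q_i - 1$. This gives true
  premises for (b), with $r_{ij} < r$ and
  $\sum_{i,j} (r_{ij} - 1) \leq r - m$. Let $p$ be the number of premises
  with $r_{ij} \geq 2$. If $m = 1$, then $p \geq 2$, because a product of
  factors below $r$ is at least $r$. Thus $2m + p \geq 4$ in all cases.
  By induction, the number of applications of (b) is at most
  \[
    1 + \sum_{r_{ij} \geq 2} (2 r_{ij} - 3)
    \leq 1 + 2(r - m) - p \leq 2r - 3 .
  \]

  \emph{Encoding.} For fixed $\tau$, take the context-free grammar over
  one letter~$a$ with the rule $Y_\tau \to \varepsilon$ and, for each
  constructor $f : \sigma_1 \times \cdots \times \sigma_n \to \sigma$ and
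  each $j$, the rules
  \[
    X_\sigma \to a X_{\sigma_1} \cdots X_{\sigma_n}, \quad
    Y_\sigma \to a X_{\sigma_1} \cdots Y_{\sigma_j} \cdots X_{\sigma_n}.
  \]
  The word lengths generated by $X_\sigma$ are the sizes of terms of
  sort~$\sigma$. Those generated by $Y_\sigma$ are the sizes of contexts
  from $\sigma$ to $\tau$. An existential Presburger formula for the
  Parikh image of a context-free grammar is computable in polynomial
  time~\cite{VSS}, so we have such formulas for both sets.

  Now introduce slots $1, \ldots, 2N$. Each slot has a flag saying
  whether it is active, and integer variables for a claim and for the
  data $\tau, b', m, f_i, b_{ij}, r_{ij}$ of rule~(b). Sorts and
  constructors are coded by numbers. A claim is \emph{justified
  after~$s$} if it follows by rule~(a) or is the claim of an active
  slot~$s' > s$. The formula states that $(\sigma, b, \min(r, N))$ is
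  justified after~$0$, and that each active slot~$s$ holds an
  application of (b) whose premises are justified after~$s$. Products
  are computed one factor at a time, writing $z' = r_{ij} z$ as
  $\bigvee_{q=1}^N (r_{ij} \approx q \wedge z' \approx q z)$. The formulas
  for Parikh images occur only positively, so the result is existential
  and of polynomial size. By the two properties of derivations shown
  above, it satisfies \eqref{eq:enough}.
\end{IEEEproof}

\medskip
The linear bound rests on a gap in the growth of $c_\sigma$.

\begin{lemma}
  \label{lem:growth}
  From $\Sigma$ one can compute integers $P, C \geq 1$ and values
  $e_{\sigma,\rho} \in \N \cup \{\infty\}$, for $0 \leq \rho < P$, such
  that for all $b \geq C$ with $b \equiv \rho \pmod P$:
  \[
    c_\sigma(b) = e_{\sigma,\rho} \text{ if } e_{\sigma,\rho} < \infty,
    \qquad
    c_\sigma(b) \geq b / C \text{ otherwise.}
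  \]
  In particular, $\sigma$ is expanding if and only if
  $e_{\sigma,\rho} \in \{0, \infty\}$ for all $\rho$.
\end{lemma}

\begin{IEEEproof}
  Call a function $\N \to \N$ \emph{stable} if there is a $P$ such that,
  on each residue class modulo $P$, the function is eventually constant
  or eventually at least $\epsilon b$ for some $\epsilon > 0$. Any
  multiple of $P$ will then do as well. Stability is therefore preserved
  by sums, and clearly also by shifts and scalar multiples.

  It is preserved by convolution, too. Using a common $P$, write each
  factor as a finite sum of stable functions whose support is a single
  point or a full progression $a + P\N$. Convolution with a function of
  the first kind is a scaled shift. The convolution of two functions of
  the second kind has support $a + a' + P\N$, and its value at
  $a + a' + iP$ is at least $i + 1$.

  We prove that $c_\sigma$ is stable by induction on the number of sorts
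  reachable from $\sigma$. Suppose first that there is no non-trivial
  context from $\sigma$ to $\sigma$. Then the induction hypothesis
  applies to all argument sorts of constructors $f : \sigma$. The
  function $c_\sigma$ is a finite sum of convolutions of their counting
  functions and the indicator function of $\{1\}$, so it is stable.

  Otherwise, let $L$ be such a context, of size~$p \geq 1$. Every term of
  sort~$\sigma$ can be written in exactly one way as $L^i[s]$, where
  $i \geq 0$ and $s$ is not of the form $L[s']$. If $\delta(b)$ is the
  number of these terms~$s$ of size~$b$, then
  \[
    c_\sigma(b) = \sum_{i \geq 0} \delta(b - ip).
  \]
  The terms~$s$ form a regular tree language, so the support of $\delta$
  is effectively ultimately periodic by Parikh's theorem. On a residue
  class modulo $p$ that meets this support finitely often, $c_\sigma$ is
  eventually constant. Any other class contains an infinite arithmetic
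  progression within the support, and there $c_\sigma$ grows at least
  linearly.

  Each step yields its periods, thresholds, constants and slopes
  effectively. Finally take a common period~$P$, and an integer~$C$ above
  all thresholds and all values $1/\epsilon$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:size}]
  Take $N = \max(1, |X^+|)$, which is $O(|\Sigma| \cdot |\phi|)$. The
  first statement follows from Lemma~\ref{lem:enough}.

  For fixed $\Sigma$, introduce functions $\cnt_\sigma : \Z \to \Z$, and
  add to the reduct one copy of the table
  \[
    \bigwedge_\sigma \bigwedge_{b=1}^{CN}
    \cnt_\sigma(b) \approx \min(c_\sigma(b), N).
  \]
  Its $O(N)$ entries are computed in polynomial time by dynamic
  programming. Replace $\Enough_{\sigma,N}(b, r)$ by
  \begin{align*}
    & \big(1 \leq b \leq CN \wedge
      (r \leq \cnt_\sigma(b) \vee \cnt_\sigma(b) \approx N)\big) \\
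    & \vee~ \Big(b > CN \wedge
      \bigvee_\rho \big(b \bmod P \approx \rho \wedge E_\rho\big)\Big),
  \end{align*}
  where $E_\rho$ is $\mathit{true}$ if $e_{\sigma,\rho} \geq N$, and is
  $r \leq e_{\sigma,\rho}$ otherwise. By Lemma~\ref{lem:growth}, this
  formula satisfies \eqref{eq:enough} in all models of the table, which
  is all that Theorem~\ref{thm:correct} needs. It has constantly many
  symbols, and so has each of the $O(|\phi|)$ instances of $\Ctor$,
  $\Split$ and $\Room_N$. All new numerals have value $O(N)$.
\end{IEEEproof}

\section{Craig Interpolation with Size Constraints}
\label{sec:interpolation}

An \emph{interpolant} for $A \wedge B$ is a quantifier-free formula~$I$
such that $A \to I$ and $B \to \neg I$ hold in all ADT structures, and
all variables and uninterpreted functions of $I$ occur in both $A$ and
$B$. \emph{EUF+LIA interpolants} are defined in the same way, with
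validity over EUF+LIA and with the ADT operations counted as
uninterpreted. Flattening $A$ and $B$ with disjoint sets of fresh
variables does not change their interpolants.

\subsection{Interpolation in the Target Theory}

For every unsatisfiable conjunction over linear integer arithmetic with
division by constants and uninterpreted functions on $\Z$, a
quantifier-free interpolant can be computed~\cite{BGR,CHN}. We need this
fact with several sorts, so that interpolants do not apply arithmetic to
ADT terms, and include the short derivation.

\begin{lemma}
  \label{lem:euf}
  If $A \wedge B$ is unsatisfiable over EUF+LIA, then a well-sorted
  EUF+LIA interpolant can be computed.
\end{lemma}

\begin{IEEEproof}
  Replace all sorts by $\Z$, and let $J$ be an interpolant for the
  resulting formulas. Given a countable many-sorted structure, we
  evaluate the subterms of $J$ bottom-up in a fixed order, and assign
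  integer codes to elements of ADT sorts as they appear. A new element
  gets the least positive integer above all values computed so far. If
  an argument of ADT sort~$\sigma$ receives an integer that is not the
  code of an element of $\sigma$ seen so far, then the application
  evaluates to $0$. Otherwise it is evaluated in the given structure.

  The codes extend to injections of the ADT sorts into $\Z$ whose
  further values avoid all integers computed. Transport the structure
  along these injections, giving functions the value~$0$ outside the
  images. In the resulting one-sorted structure, $A$ and $B$ keep their
  truth values, and $J$ has the value just computed. This value is
  therefore true in models of $A$ and false in models of $B$. The
  evaluation is a finite decision tree whose tests are well-sorted atoms
  over arithmetic and the symbols of $J$. Written as a formula, the tree
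  is the required interpolant.
\end{IEEEproof}

\subsection{Definition of the Interpolating Reduction}

\begin{definition}
  \label{def:critical}
  An ADT sort is \emph{tame} if all sorts reachable from it are
  expanding, and \emph{wild} otherwise. A symbol whose result sort has
  at least two elements is \emph{critical} if it is
  \begin{enumerate}
  \item an uninterpreted function with a wild argument sort, or
  \item a selector~$g^j$ of a constructor $g : \sigma$, such that some
    constructor $f : \sigma$ with $f \neq g$ has a wild argument sort.
  \end{enumerate}
\end{definition}

We also call terms and nodes tame or wild, according to their sort. The
sort~$\Z$ is neither.

\begin{example}
  In Section~\ref{sec:example}, \id{Colour} and \id{CList} are tame and
  \id{Nat} is wild. The sort \id{Expr} is expanding, but it is wild
  because it reaches \id{Nat}. The critical symbols are $h$, \id{val} and
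  \id{arg}. The selector \id{pred} is not critical, since \id{one} has no
  arguments. \hfill\IEEEQED
\end{example}

To keep ranks out of interpolants, we give each side private copies of
the auxiliary functions. The two sides then count their terms
separately, and two additions make up for this. Tame terms in sparsely
populated classes are identified with ground terms, and wild terms are
split to a bounded depth.

Let $A$ and $B$ be flat, with $d$ variables of ADT sorts in total. For
$\Phi \in \{A, B\}$, let $O_\Phi$ consist of the ADT variables of
$\Phi$, and of all wild terms obtained from them by at most $d$
selector applications. Put $N = \max(1, |O_A^+| + |O_B^+|)$ and
\[
  G = \{ g \in \T_\sigma \mid
         \sigma \text{ is tame and } c_\sigma(|g|) < N \}.
\]
The set $G$ is finite because tame sorts are expanding, and it is closed
under subterms by \eqref{eq:context}. We define
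\begin{align*}
  \hat\Phi ~=~ \Phi^c
  & \wedge \bigwedge_{t \in O_\Phi} \Split(t)
    \wedge \bigwedge_{t \in O_\Phi^+} \Room^\Phi_N(t) \\
  & \wedge \bigwedge_{g \in G} \Ctor(g)
    \wedge \bigwedge_{t \in O_\Phi^+ \text{ tame}} \Pin_N(t).
\end{align*}
Here $\Room^\Phi_N$ uses the formula of Lemma~\ref{lem:enough}, with
witness variables and copies of $\rank_\sigma$ and $\term_\sigma$ that
are private to $\Phi$.

\subsection{Completeness of Interpolation}

\begin{theorem}
  \label{thm:interpol}
  Let $A$ and $B$ be flat formulas over any ADT.
  \begin{enumerate}
  \item Every EUF+LIA interpolant for $\hat A \wedge \hat B$ is an
    interpolant for $A \wedge B$.
  \item If $A \wedge B$ has no ADT model, and no critical symbol occurs
    in both $A$ and $B$, then $\hat A \wedge \hat B$ is unsatisfiable
    over EUF+LIA. An interpolant for $A \wedge B$ can thus be computed.
  \item For a fixed ADT, $\hat A$ and $\hat B$ can be computed in
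    exponential time. Polynomial time suffices if no variable is wild,
    in particular if the ADT is expanding.
  \end{enumerate}
\end{theorem}

\begin{IEEEproof}
  1)~As in Theorem~\ref{thm:correct}, every ADT model of $\Phi$ becomes a
  model of $\hat\Phi$ once the private symbols are interpreted. An
  EUF+LIA interpolant contains no private symbols, so it is true in all
  ADT models of $A$ and false in all ADT models of $B$.

  2)~Let $M$ be a model of $\hat A \wedge \hat B$. We construct an ADT
  model of $A \wedge B$. The wild nodes of the two sides together need
  not fit. We therefore realise two overlapping diagrams by one
  map~$\gamma$ that is injective on each of them, but possibly not on
  their union.

  \emph{Tame nodes.} Let $U$ be the set of values of the tame terms in
  $O_A^+ \cup O_B^+ \cup G$. Mark as inner the values of variables and of
  terms in $G$. For $g = f(g_1, \ldots, g_n) \in G$, the formula
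  $\Ctor(g)$ implies that $[g]$ satisfies $\Split$, with children
  $[g_1], \ldots, [g_n]$. By induction, $[g]$ has the same size as the
  term~$g$. So $U$ is a diagram.

  Consider a class~$(\sigma, b)$ of $U$. If $c_\sigma(b) \geq N$, then it
  contains no value of a term in $G$, and has at most $N$ nodes. If
  $0 < c_\sigma(b) < N$, then by $\Pin_N$ each of its nodes is the value
  of one of the $c_\sigma(b)$ constructor terms of sort~$\sigma$ and
  size~$b$. If $c_\sigma(b) = 0$, then it is empty by $\Room^\Phi_N$.
  Hence $U$ fits, and it has a realisation~$\gamma$ by
  Lemma~\ref{lem:real}.

  \emph{Wild nodes.} Let $S$ be the set of sizes of the values of ADT
  variables of $A \wedge B$, so that $|S| \leq d$. Let $V_\Phi$ be the set
  of values of the wild terms $x$ and $f^j(x)$, where $x$ is a variable
  of $\Phi$. Let $W$ be the least set that contains $V_A \cap V_B$, and
  contains the wild children of each $w \in W$ that satisfies $\Split$
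  and has its size in $S$.

  We claim that, for \emph{both} choices of $\Phi$, every $w \in W$ is
  the value of a term in $O_\Phi^+$, and even of a term in $O_\Phi$ if its
  size is in $S$. The node~$w$ is the end of a chain
  $w_0, \ldots, w_k$ of successive children, where
  $w_0 \in V_A \cap V_B$ and the sizes of $w_0, \ldots, w_{k-1}$ lie in
  $S$. We show by induction on $i$ that the sizes of $w_0, \ldots, w_i$
  decrease strictly, and that $w_i = [t_i]$ for some $t_i \in O_\Phi^+$
  with at most $i + 1$ selectors. This is clear for $i = 0$. If it holds
  for $i$ and the size of $w_i$ is in $S$, then $i + 1 \leq |S| \leq d$,
  so $t_i \in O_\Phi$. Thus $w_i$ satisfies $\Split$, and all its children
  are values of terms $f^j(t_i) \in O_\Phi^+$. Their sizes are positive
  by $\Room^\Phi_N$, and therefore smaller than that of $w_i$. This
  completes the induction and proves the claim.

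  Mark as inner the values of wild variables of $A \wedge B$, and the
  nodes of $W$ with size in $S$. Every wild inner node then has its size
  in $S$. Put
  \[
    D_\Phi = U \cup V_\Phi \cup W,
    \quad\text{so that}\quad D_A \cap D_B = U \cup W .
  \]
  By the claim, an inner node in $W$ satisfies $\Split$ and has its
  children in $U \cup W$. An inner node in $V_\Phi \setminus W$ is not the
  value of a variable of the other side, since it would then lie in
  $V_A \cap V_B$. It is thus the value of a variable of $\Phi$, and has
  its children in $U \cup V_\Phi$. So $D_\Phi$ is a diagram. Its wild
  nodes are values of terms in $O_\Phi^+$, hence it fits by
  Lemma~\ref{lem:real}.

  \emph{Simultaneous realisation.} We extend $\gamma$ to the wild
  classes~$(\sigma, b)$ by increasing $b$, keeping it injective on $D_A$
  and on $D_B$.
  \begin{itemize}
  \item If $b \notin S$, then the class has no inner nodes. We give
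    distinct terms of sort~$\sigma$ and size~$b$ to its nodes in $W$.
  \item If $b \in S$, then all its nodes in $W$ are inner. We define
    $\gamma$ on all inner nodes of the class by \eqref{eq:real}. As in
    Lemma~\ref{lem:real}, distinct inner nodes of the same diagram
    receive distinct terms.
  \end{itemize}
  In both cases each remaining node belongs to only one diagram. Since
  both diagrams fit, the assignment can be completed injectively for
  each of them separately. In the end, $\gamma$ realises both $D_A$ and
  $D_B$.

  \emph{Free applications.} Lemma~\ref{lem:transfer} applies to $A$ and
  to $B$, with the same assignment $\beta(x) = \gamma([x])$. It remains to
  show that a demand of $A$ cannot conflict with a demand of $B$. Let
  the demands come from $y \approx h(\bar x)$ in $A$ and
  $y' \approx h(\bar x')$ in $B$, with $\beta(\bar x) = \beta(\bar x')$.
  The symbol~$h$ occurs on both sides, so it is not critical. If its
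  result sort has only one element, then $\beta(y) = \beta(y')$.
  Otherwise there are two cases.
  \begin{itemize}
  \item If $h$ is uninterpreted, then its arguments are tame or integers.
    Injectivity on $U$ gives $[\bar x] = [\bar x']$.
  \item If $h = g^j$, then the inner nodes $[x]$ and $[x']$ have the same
    head $f \neq g$, and all argument sorts of $f$ are tame. The children
    of the two nodes lie in $U$ and have equal images under $\gamma$. So
    the children are equal, and $[x] = [x']$.
  \end{itemize}
  In either case $[y] = [y']$, and thus $\beta(y) = \beta(y')$. Some ADT
  structure therefore meets all demands, and $\beta$ satisfies
  $A \wedge B$ in it. The last sentence of 2) follows from 1) and
  Lemma~\ref{lem:euf}.

  3)~We have $N \leq 2^{O(d)}$, and $N = O(d + 1)$ if no variable is
  wild. By Lemma~\ref{lem:growth}, terms in $G$ have size below $CN$, so
  $|G| = O(N^2)$. As $G$ is closed under subterms, it can be generated
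  bottom-up in time polynomial in $N$. The whole construction is thus
  polynomial in $|A| + |B| + N$.
\end{IEEEproof}

\medskip
Guarded selectors can be removed before the theorem is applied. In a
subformula $\mathit{is}_f(t) \wedge \psi$, we may replace $f^j(t)$ by a
fresh variable~$y_j$, provided that
$\neg\mathit{is}_f(t) \vee t \approx f(y_1, \ldots, y_n)$ is added at the
top level. Unsatisfiable conjunctions without uninterpreted functions in
which all selectors are guarded therefore have interpolants over every
ADT.

\section{Effective Characterisation of Interpolating ADTs}

We say that an ADT has \emph{general interpolation} if every
unsatisfiable conjunction $A \wedge B$ with size constraints has a
(quantifier-free) interpolant. It has \emph{plain interpolation} if this
holds for conjunctions without uninterpreted functions. The terminology
follows~\cite{Survey}.

\begin{theorem}
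  \label{thm:char}
  An ADT has plain interpolation if and only if it has no critical
  selector. It has general interpolation if and only if it is expanding.
  Both properties are decidable.
\end{theorem}

\begin{example}
  All three possible situations occur. Lists of colours have general
  interpolation. Lists of unary numbers have plain but not general
  interpolation. The ADT with the sorts \id{Nat} and \id{Expr} has
  neither. \hfill\IEEEQED
\end{example}

For the proof we show that no critical symbol can be exempted from the
hypothesis of Theorem~\ref{thm:interpol}.

\begin{lemma}
  \label{lem:critical}
  For every critical symbol~$h$ there is an unsatisfiable conjunction
  $A \wedge B$ that has no interpolant, and contains no selector or
  uninterpreted function other than $h$.
\end{lemma}

\begin{IEEEproof}
  Definition~\ref{def:critical} provides a non-expanding sort~$\nu$ and a
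  context~$K$ to $\nu$ from an argument sort of $h$. If $h = g^j$, we
  choose $K$ with a head $f \neq g$. Let $H[\bullet]$ be $h$ applied to
  $K[\bullet]$, with constructor terms or $0$ in all other argument
  positions. For every $u \in \T_\nu$, the application $H[u]$ is free and
  has an argument of size at least $|u|$. Let $p \neq q$ be two
  constructor terms or numerals of the result sort of $h$.

  By Lemma~\ref{lem:growth} there is a residue~$\rho$ such that
  $e = e_{\nu,\rho}$ is finite and positive. With an integer
  variable~$n$, put
  \begin{align*}
    A ~=~ & n \geq C \wedge n \bmod P \approx \rho \wedge
            \bigwedge_{1 \leq i < j \leq e} u_i \not\approx u_j \\
          & \wedge \bigwedge_{i=1}^e
            \big(|u_i| \approx n \wedge H[u_i] \approx p\big), \\
    B ~=~ & |v| \approx n \wedge H[v] \approx q .
  \end{align*}
  In a model of $A$, the $u_i$ exhaust the terms of sort~$\nu$ and
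  size~$n$. Hence $A \wedge B$ is unsatisfiable.

  Suppose that $I$ is an interpolant. It has no variable other than $n$.
  Let $M_0$ be an ADT structure in which each free application returns a
  fixed default value of its result sort. By induction on terms, the
  ADT-sorted subterms of $I$ have values in $M_0$ whose sizes are bounded
  independently of $n$: a constructor adds one to the sizes of its
  arguments, and every other symbol of ADT result sort returns a subterm
  or a default value. Choose $n \geq C$ above this bound, with
  $n \equiv \rho \pmod P$.

  Obtain $M_p$ from $M_0$ by setting $H[u] = p$ for all $u \in \T_\nu$ of
  size~$n$, and obtain $M_q$ likewise. The evaluation of $I$ never reaches
  a modified application, so $I$ has the same truth value in $M_p$ and in
  $M_q$. However, for this value of $n$ the formula $A$ can be satisfied
  in $M_p$, and $B$ can be satisfied in $M_q$. This is a contradiction.
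\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:char}]
  The statement about plain interpolation follows from
  Theorem~\ref{thm:interpol} and Lemma~\ref{lem:critical}. An expanding
  ADT has no wild sorts and hence no critical symbols, so it has general
  interpolation by Theorem~\ref{thm:interpol}. If a sort~$\nu$ is not
  expanding, then any uninterpreted function $h : \nu \to \Z$ is critical,
  and Lemma~\ref{lem:critical} applies. Finally, Lemma~\ref{lem:growth}
  decides which sorts are expanding. Reachability is a graph property,
  and it is decidable whether the regular tree language~$\T_\sigma$ is a
  singleton. So the critical selectors can be computed.
\end{IEEEproof}

\medskip
Where interpolation fails, it can be restored by admitting
$\rank_\sigma$ and $\term_\sigma$ in interpolants. Form the reducts
$\tilde A$ and $\tilde B$ using Lemma~\ref{lem:enough}, with the same
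functions $\rank_\sigma, \term_\sigma$ and with a bound~$N$ that is large
enough for $A \wedge B$. This takes polynomial time. Up to repeated
conjuncts, $\tilde A \wedge \tilde B$ is a reduct of $A \wedge B$, so it
is unsatisfiable if $A \wedge B$ is. By the first half of the proof of
Theorem~\ref{thm:correct}, each of its EUF+LIA interpolants separates $A$
from $B$, for every numbering of the terms of each sort and size. For the
first example of Section~\ref{sec:example}, one separating formula in
this larger language is $h(\term(n, 1)) \approx 0$.

\section{Conclusions}

Size constraints can be reduced to EUF+LIA exactly, and for a fixed ADT
with the same linear overhead as formulas without them. Whether an ADT
is expanding is thus irrelevant for deciding satisfiability by
reduction. Instead, this property determines whether quantifier-free
interpolation holds in combination with uninterpreted functions.

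We do not know whether the interpolating reduction can be made polynomial
for wild sorts, or whether the existence of an interpolant is decidable
for a given pair of formulas that share a critical symbol. Constructors
with arguments from other theories are not covered by our results, and
the reductions have not been evaluated experimentally.

\end{document}
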